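\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}

\title{\bf Staggered Sampling for MultiFun-DAG:\\
A Sharp Grid Size for Generic Identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multivariate functional DAGs describe causal relations between groups of curves. In the Gaussian MultiFun-DAG model of Lan et al., a node holds $L$ noisy curves spanned by $K$ unknown orthonormal functions, and identifiability is known when every curve is observed at more than $K$ points. This paper determines how far that requirement can be lowered. We take $L,K\ge2$ equal across nodes, bases orthonormal in $L^2[0,1]$, and a sampling schedule that is the same in all samples. We ask that every DAG be identified outside a null set of parameters. If the curves share one grid, exactly $K+1$ points are needed, whatever $L$ is. If their grids may differ and $L\ge4$, the least number of points per curve is one of two explicit consecutive integers, and it lies between $K/\sqrt L-1/2$ and $K/\sqrt L+2$. The lower bound covers all schedules. It comes from a DAG, of large in-degree, in which an edge of any prescribed weight can be deleted without changing the law of the data, on an open set of parameters. If the bases are known and generic, the threshold falls to $K/L+O(1)$.
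\end{abstract}

\section{Introduction}

A directed acyclic graph (DAG) records which components of a system act directly on which others. In many systems a component is a group of curves. At a road junction, for example, the node ``occupancy'' consists of one curve for each lane. \citet{lan} proposed MultiFun-DAG for such data. The $L$ curves of a node are expanded in $K$ unknown basis functions, and each edge is a Kronecker product of an effect between curves and an effect between basis functions.

Curves are recorded at finitely many times. The identifiability theorem of \citet{lan} assumes, in their Condition~3, that the number $T$ of points on each curve exceeds $K$. Their traffic study has $T=12$, so the theorem covers at most eleven basis functions.

Three difficulties arise once $T<K$. (1) \textbf{Hidden coefficients}: the coefficients of a curve cannot be computed from its observations, even without noise. (2) \textbf{Confounding}: the unobserved part of a node still acts on its children, so the observations need not be Markov to the DAG. (3) \textbf{Unknown bases}: the map from coefficients to observations has to be learned as well. On the other hand, the curves of a node share their basis. Observing them at different times might allow them to pool their information.

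This raises three questions. Can the condition $T>K$ be relaxed on a common grid? How many points are needed if the grids are staggered? How much of that number is the price of learning the bases? We answer them for identification of all DAGs at almost all parameters (Definition~\ref{def:id}), with $L,K\ge2$ equal across nodes and bases orthonormal in $L^2[0,1]$.
\begin{itemize}
\item We give a linear condition on the sampling design of a \emph{single} node. When it fails, we construct two DAGs that differ in one edge and are indistinguishable on an open set of parameters. When it holds and the grids overlap mildly, every DAG is identified, along with the parameters of all non-isolated nodes up to rotations.
\item We deduce that a common grid needs exactly $K+1$ points, while for $L\ge4$ the best design needs $K/\sqrt L+O(1)$ points per curve. The two bounds on this number differ by one. In particular, three points per curve suffice when $L\ge\max\{4,K(K+1)/6\}$.
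\item We show that known generic bases lower the threshold to $K/L+O(1)$. We also show that, under the designs of the first item, a DAG without isolated nodes is the unique sparsest one that fits its law. This gives a consistent estimator.
\end{itemize}

\section{Related Work}

\subsection{Identifiability of scalar and functional DAGs}

\textbf{Scalar nodes.} Equal error variances identify a Gaussian DAG \citep{pb}. The graph can be recovered from the sources downward \citep{cdw}, and our induction runs in the same direction. \citet{dhw} study generic identifiability of such models through Jacobians. In these works all variables are observed.

\textbf{Functional nodes.} \citet{leeli}, \citet{yang} and \citet{litan} derive causal structure from the law of the complete curves. \citet{zhou} allow measurement noise, assume non-Gaussian errors, and argue in the space of basis coefficients. The two closest results make the grid requirement explicit. \citet{lan} need $T>K$. \citet[Assumption~6]{roy}, in a non-Gaussian model, need a sampled basis matrix of full column rank, and hence $T\ge K$. We know of no earlier identifiability result for the model of \citet{lan} with $T<K$, and of no lower bound on its grid size.

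\subsection{Sampling designs and covariance recovery}

Varying the observation times between \emph{independent samples} is known to help in functional data analysis \citep{ymw,cy}. Here all samples use the same schedule, so most second moments of the curves are never seen. Recovery of a covariance from a fixed pattern of entries is studied by \citet{dp} and in compressive covariance sensing \citep{romero}, where square-root savings also come from counting pairs of points. \citet{reiter} considers periodic observation patterns for causal effects in time series.

Several of our tools are borrowed. Condition~\ref{cond:cal} resembles the equations of camera autocalibration \citep{triggs}, and its parameter count is in the spirit of \citet{ledermann}. We verify it for our design with a theorem of \citet{ccg} on quadrics. Working with algebraically independent parameters is standard in rigidity theory \citep{connelly}. Our contribution is to show that this one-node condition governs the identifiability of all DAGs.

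\section{Model and Proposed Design}

Section~\ref{sec:model} states the model for an arbitrary design. Section~\ref{sec:id} defines identifiability, and Section~\ref{sec:design} presents the staggered design and the estimator.

\subsection{MultiFun-DAG under a fixed design}\label{sec:model}

Fix $L,K\ge2$. Let $\G$ be a DAG on $P$ nodes, with edge set $\E$ and parent sets $\A_j$. Node $j$ has coefficients $x_j=(x_{j1},\dots,x_{jL})\in\R^{LK}$ and curves $Y_{j1},\dots,Y_{jL}$, with
\begin{equation}\label{eq:model}
x_j=\sum_{k\in\A_j}C_{jk}x_k+\xi_j,\qquad C_{jk}=A_{jk}\otimes B_{jk},\qquad
Y_{jl}(t)=\phi_j(t)^\top x_{jl}+\varepsilon_{jl}(t).
\end{equation}
Here $A_{jk}$ is $L\times L$ and $B_{jk}$ is $K\times K$. The errors $\xi_j\sim N(0,I)$ and $\varepsilon_{jl}(t)\sim N(0,r_{jl})$ are all independent. This is the equal-variance model of \citet{lan}, with the common standard deviation $\omega_0$ moved into the basis. That is, $\phi_j=\omega_0\beta_j$, where $\beta_j$ is a vector of $K$ functions orthonormal in $L^2[0,1]$.

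A \emph{design} is a list of nonempty finite sets $\T_1,\dots,\T_L\subset[0,1]$. Curve $l$ is observed on $\T_l$ at every node and in every sample. Put $\T=\bigcup_l\T_l$ and $n=|\T|$. Let $\Phi_j$ be the $n\times K$ matrix with rows $\phi_j(t)^\top$, and let $\Phi_{jl}$ consist of its rows in $\T_l$. Define
\[
F_j=\operatorname{diag}(\Phi_{j1},\dots,\Phi_{jL}),\qquad
\Lambda_j=\operatorname{diag}(r_{j1}I,\dots,r_{jL}I).
\]
The observations $y_j=F_jx_j+\varepsilon_j$ are jointly centered Gaussian, with covariance
\begin{equation}\label{eq:cov}
\Sigma_\G(\theta)=F\Gamma F^\top+\Lambda,\qquad \Gamma=(I-C)^{-1}(I-C)^{-\top}.
\end{equation}
Here $F$ and $\Lambda$ are block diagonal over the nodes, and $C_{jk}=0$ for $k\notin\A_j$. The parameter $\theta$ lists the entries of all $\Phi_j$, $r_{jl}$, $A_{jk}$ and $B_{jk}$. Since $C$ is nilpotent, $\Sigma_\G$ is a polynomial map with integer coefficients.

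Orthonormality in $L^2[0,1]$ places no restriction on $\Phi_j$. Indeed, interpolate any prescribed values of $\beta_j$ on $\T$ by a smooth vector $g$, with support so small that $M=\int gg^\top\prec I$. Let $h$ be a smooth orthonormal system supported away from $\T$ and from the support of $g$. Then $g+(I-M)^{1/2}h$ is orthonormal and takes the prescribed values. So $\theta$ ranges over the open set $\Theta_\G$ defined by $r_{jl}>0$.

\subsection{Generic identifiability and equivalence class}\label{sec:id}

If $|\T_l|<K$ for some $l$, identification at every parameter is impossible. Take $w\neq0$ with $\Phi_{jl}w=0$. An edge with $C_{jk}=e_le_l^\top\otimes ww^\top$ into a childless node $j$ then has no effect on the data. We therefore discard null sets.

\begin{definition}\label{def:id}
A design is \emph{identifying} if there are Lebesgue null sets $Z_\G\subset\Theta_\G$ with the following property. For any two DAGs $\G,\G'$ on the same finite set of nodes, $\theta\notin Z_\G$ and $\theta'\notin Z_{\G'}$, the equality $\Sigma_\G(\theta)=\Sigma_{\G'}(\theta')$ implies $\G=\G'$.
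\end{definition}

Even with the graph given, the parameters can be determined only up to the rotations
\begin{equation}\label{eq:rot}
\Phi_j'=\Phi_jQ_j,\qquad r'_{jl}=r_{jl},\qquad
C'_{jk}=A_{jk}\otimes Q_j^\top B_{jk}Q_k,\qquad Q_jQ_j^\top=I.
\end{equation}
This is the equivalence class in Theorem~1 of \citet{lan}. That theorem discards no null set. Besides $T>K$, it uses the further normalization that the \emph{sampled} basis matrix has orthonormal columns, which cannot hold on a grid with fewer than $K$ points. We assume only orthonormality in $L^2[0,1]$, as in the definition of their model. Our lower bounds for unknown bases refer to this setting.

\subsection{Staggered design and estimation}\label{sec:design}

For $T\ge2$, choose disjoint sets $\mathcal S_1,\dots,\mathcal S_L$ of $T-1$ times each, and points $t_1\in\mathcal S_1$, $t_2\in\mathcal S_2$. The \emph{staggered design} is
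\begin{equation}\label{eq:design}
\T_1=\mathcal S_1\cup\{t_2\},\qquad \T_l=\mathcal S_l\cup\{t_1\}\quad(l\ge2).
\end{equation}
Each curve has $T$ points. All curves share $t_1$, and the first two also share $t_2$.

Given the sample covariance $\hat\Sigma_N$ of $N$ independent samples, define
\begin{equation}\label{eq:est}
\hat\G_N\in\arg\min_{\G'}\Big\{\inf_{\theta'\in\Theta_{\G'}}\|\hat\Sigma_N-\Sigma_{\G'}(\theta')\|_F+N^{-1/4}|\E'|\Big\},
\end{equation}
where $\G'$ ranges over the DAGs on the given nodes and $\E'$ is its edge set.

\section{Theoretical Properties}

The first condition concerns one node without parents. It says that, once the span of the basis is known, the covariances of the $L$ curves determine the covariance kernel and the noise levels.

\begin{condition}[Calibration]\label{cond:cal}
There is a matrix $\Phi\in\R^{n\times K}$, with submatrices $\Phi_l$ formed by the rows in $\T_l$, for which the linear system
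\begin{equation}\label{eq:cal}
\Phi_l\Delta\Phi_l^\top+\rho_lI=0,\qquad l=1,\dots,L,
\end{equation}
in a symmetric $K\times K$ matrix $\Delta$ and scalars $\rho_l$ has only the zero solution.
\end{condition}

A failure of Condition~\ref{cond:cal} might seem to affect only nuisance parameters. Theorem~\ref{thm:lower} shows that the ambiguities at many nodes can be combined to imitate an edge exactly.

\begin{theorem}[Invisible edge]\label{thm:lower}
Suppose Condition~\ref{cond:cal} fails, and put $m=L^2K^2+\binom{L+1}2\binom{K+1}2$. Let $\G_0$ have nodes $u,v,1,\dots,m$ and edges $u\to k\to v$ for $k\le m$. Let $\G_1$ be $\G_0$ with the edge $u\to v$ added. For any $A^*,B^*$ there are an open set $\mathcal O\subset\Theta_{\G_1}$, containing a point with $(A_{vu},B_{vu})=(A^*,B^*)$, and a smooth submersion $\psi:\mathcal O\to\Theta_{\G_0}$ such that
\[
\Sigma_{\G_0}(\psi(\theta))=\Sigma_{\G_1}(\theta)\qquad\text{for all }\theta\in\mathcal O.
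\]
In particular, the design is not identifying.
\end{theorem}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

For the converse we ask that the grids overlap.

\begin{condition}[Linkage]\label{cond:link}
The bipartite graph that joins each $l$ to the times in $\T_l$ is connected, and some two curves share two times. We label these so that $t_1,t_2\in\T_1\cap\T_2$.
\end{condition}

Call a real or complex vector \emph{generic} if its coordinates are algebraically independent over $\Q$. Almost every point of $\Theta_\G$ is generic. For complex $\theta$, covariances are defined by the polynomial formulas \eqref{eq:cov}, with no complex conjugation.

\begin{theorem}[Equivalence class]\label{thm:upper}
Assume Conditions~\ref{cond:cal} and~\ref{cond:link}. Let $\theta$ and $\theta'$ each be generic, with $\Sigma_\G(\theta)=\Sigma_{\G'}(\theta')$. Then $\G=\G'$, and \eqref{eq:rot} holds for all non-isolated nodes and all edges. The matrices $Q_j$ are real if $\theta$ and $\theta'$ are.
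\end{theorem}
\begin{proof} See Appendix~\ref{app:upper}. \end{proof}

Thus a design that satisfies Condition~\ref{cond:link} is identifying if and only if it satisfies Condition~\ref{cond:cal}. Our main result turns this criterion into numbers.

\begin{theorem}[Grid size]\label{thm:grid}
Let $L,K\ge2$.
\begin{enumerate}
\item[(1)] A common grid of $T$ points is identifying if and only if $T>K$.
\item[(2)] If any design with at most $T$ points per curve is identifying, then
\begin{equation}\label{eq:nec}
L(T-1)(T+2)\ge K(K+1).
\end{equation}
\item[(3)] If $L\ge4$ and $LT(T-1)\ge K(K+1)$, the staggered design \eqref{eq:design} is identifying.
\item[(4)] The least total $\sum_l|\T_l|$ of an identifying design is $K+L$ or $K+L+1$.
\end{enumerate}
Let $T^*$ be the least value of $\max_l|\T_l|$ over identifying designs, and let $T_0$ be the least positive integer that satisfies \eqref{eq:nec}. For $L\ge4$,
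\[
T^*\in\{T_0,T_0+1\}\qquad\text{and}\qquad \frac K{\sqrt L}-\frac12<T^*<\frac K{\sqrt L}+2.
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:grid}. \end{proof}

Some restriction on $L$ is needed in (3). If $L=2$ and $T<K$, take nonzero $w_l$ with $\Phi_lw_l=0$. Then $\Delta=w_1w_2^\top+w_2w_1^\top$ and $\rho=0$ solve \eqref{eq:cal}.

Next we isolate the cost of learning the bases. Call a design \emph{identifying with known bases} if, for every $P$ and almost every $(\Phi_1,\dots,\Phi_P)$, Definition~\ref{def:id} holds with these matrices held fixed and null sets taken in the other parameters.

\begin{theorem}[Known bases]\label{thm:known}
A design that is identifying with known bases has $n\ge K$. Under Condition~\ref{cond:link} the converse holds. The least number of points per curve of such a design is $\lceil K/L\rceil$ or $\lceil K/L\rceil+1$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:known}. \end{proof}

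Theorem~\ref{thm:upper} compares two generic parameters. The last result allows the competing parameter to be arbitrary.

\begin{corollary}[Sparsest graph and consistency]\label{cor:cons}
Assume Conditions~\ref{cond:cal} and~\ref{cond:link}. Let $\G$ have no isolated node, and let $\theta\in\Theta_\G$ be generic. If $\G'\ne\G$ and $\Sigma_\G(\theta)$ lies in the closure of $\Sigma_{\G'}(\Theta_{\G'})$, then $|\E'|>|\E|$. Consequently, with probability one, $\hat\G_N=\G$ for all large $N$.
\end{corollary}
\begin{proof} See Appendix~\ref{app:cons}. \end{proof}

\section{Numerical illustration}

Table~\ref{tab} evaluates the bounds of Theorems~\ref{thm:grid} and~\ref{thm:known}; no simulation is involved. Its first row has the dimensions of the four-lane nodes in the traffic study of \citet{lan}. With the same 48 readings per node, staggering doubles the number of basis functions for which all DAGs are generically identified.

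\begin{table}[h]
\centering
\caption{Admissible numbers $K$ of basis functions for $L$ curves with $T$ points each.}\label{tab}
\begin{tabular}{cccccc}
\toprule
$L$&$T$&Common grid&Staggered&Any design&Staggered, known bases\\
&&(exact)&(sufficient)&(necessary)&(exact)\\
\midrule
4&12&$K\le11$&$K\le22$&$K\le24$&$K\le44$\\
16&12&$K\le11$&$K\le45$&$K\le49$&$K\le176$\\
64&12&$K\le11$&$K\le91$&$K\le98$&$K\le704$\\
20&3&$K\le2$&$K\le10$&$K\le13$&$K\le40$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

For generic identification of all DAGs, the grid requirement of MultiFun-DAG cannot be lowered on a common grid. With $L\ge4$ curves per node, staggering divides it by $\sqrt L$ up to an additive constant, and no fixed schedule saves more than one further point per curve.

Several questions remain. We have not decided between $T_0$ and $T_0+1$. The example in Theorem~\ref{thm:lower} has a node of large in-degree, so graphs of bounded in-degree may admit coarser grids. The proof of Theorem~\ref{thm:upper} uses that all nodes have the same $K$. Finally, we give neither a finite-sample bound nor an efficient algorithm for \eqref{eq:est}.

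\appendix
\section*{Appendix}
\section{Proofs of the theoretical properties}

We use three standard facts.
\begin{enumerate}
\item[(F1)] A polynomial over $\Q$ that vanishes at a generic point is zero. Hence a matrix whose entries are such polynomials has its largest rank at every generic point. Also, a surjective polynomial map over $\Q$ sends generic points to generic points.
\item[(F2)] If two complex vectors satisfy the same polynomial relations over $\Q$, some field automorphism of $\C$ maps one to the other. Automorphisms preserve genericity and commute with $\Sigma_\G$.
\item[(F3)] An isolated solution of a polynomial system with coefficients in an algebraically closed field $\F\subset\C$ has its coordinates in $\F$.
\end{enumerate}
Lemmas~\ref{lem:cal}--\ref{lem:ccg} are in Appendix~\ref{app:lemmas}.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\textbf{What the law depends on.} Treat $\G_0$ as $\G_1$ with $C_{vu}=0$, and put
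\[
D=C_{vu}+\sum_{k=1}^m C_{vk}C_{ku},\qquad V=\sum_{k=1}^m C_{vk}C_{vk}^\top .
\]
The observations are $y_u=F_u\xi_u+\varepsilon_u$ and
\[
y_k=F_kC_{ku}\xi_u+(F_k\xi_k+\varepsilon_k),\qquad
y_v=F_v\Big(D\xi_u+\sum_{k=1}^mC_{vk}\xi_k+\xi_v\Big)+\varepsilon_v.
\]
Their covariance is therefore a function of $F_u,\Lambda_u,F_v,\Lambda_v$, of $(D,V)$, and of
\begin{equation}\label{eq:inv}
F_kC_{ku},\qquad F_kF_k^\top+\Lambda_k,\qquad C_{vk}F_k^\top\qquad(k\le m).
\end{equation}

\textbf{Deforming the intermediate nodes.} Choose $\Phi^0$ at which the system \eqref{eq:cal} has its largest rank. Near $\Phi^0$ its kernel has constant positive dimension, so it has a nonzero solution $(\Delta(\Phi),\rho(\Phi))$ that is smooth in $\Phi$. Here $\Delta(\Phi)\ne0$, since $\Delta=0$ forces $\rho=0$. For $\Phi_k$ near $\Phi^0$, write $\Delta_k=\Delta(\Phi_k)$. For small $s\in\R^m$, put $W_k=(I+s_k\Delta_k)^{1/2}$ and
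\[
\Phi_k'=\Phi_kW_k,\quad r'_{kl}=r_{kl}+s_k\rho_l(\Phi_k),\quad
B'_{ku}=W_k^{-1}B_{ku},\quad B'_{vk}=B_{vk}W_k^{-1}.
\]
Delete the edge $u\to v$ and keep all other parameters. This defines $\theta'(\theta,s)\in\Theta_{\G_0}$.

The first and third quantities in \eqref{eq:inv} are unchanged because $W_k$ cancels. The second is unchanged by \eqref{eq:cal}. So the two laws coincide if $(D,V)$ is also unchanged, that is, if
\begin{equation}\label{eq:ift}
\sum_{k=1}^m\Big(C_{vk}\big[I\otimes(W_k^{-2}-I)\big]C_{ku},\;
C_{vk}\big[I\otimes(W_k^{-2}-I)\big]C_{vk}^\top\Big)=(C_{vu},0).
\end{equation}

\textbf{Solving for $s$.} Both sides of \eqref{eq:ift} lie in the space
$\mathcal Z=\R^{LK\times LK}\times(\mathrm{Sym}_L\otimes\mathrm{Sym}_K)$, where $\mathrm{Sym}_d$ denotes the symmetric $d\times d$ matrices. This space has dimension $m$. The derivative of the left side in $s_k$ at $s=0$ is $-z_k$, where
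\[
z_k=\big(A_{vk}A_{ku}\otimes B_{vk}\Delta_kB_{ku},\;A_{vk}A_{vk}^\top\otimes B_{vk}\Delta_kB_{vk}^\top\big).
\]
Take $w$ with $w^\top\Delta_kw\ne0$, and set $A_{vk}=ae_1^\top$, $A_{ku}=e_1\tilde a^\top$, $B_{vk}=bw^\top$ and $B_{ku}=w\tilde b^\top$. Then
\[
z_k=(w^\top\Delta_kw)\big(a\tilde a^\top\otimes b\tilde b^\top,\;aa^\top\otimes bb^\top\big).
\]
The vectors of this form with $\tilde a=0$ span the second factor of $\mathcal Z$. Their first components, for general $\tilde a$, span the first factor. So we can choose the edges at $k=1,\dots,m$ in turn to make $z_1,\dots,z_m$ a basis of $\mathcal Z$.

Let $\theta^0$ have these edges, $\Phi_k=\Phi^0$ for $k\le m$, $A_{vu}=0$ and $B_{vu}=B^*$. By the implicit function theorem, \eqref{eq:ift} has a unique small solution $s(\theta)$ for $\theta$ near $\theta^0$, and this solution is smooth. Put $\psi(\theta)=\theta'(\theta,s(\theta))$. When $A_{vu}=0$, uniqueness gives $s(\theta)=0$, so $\psi$ just forgets $(A_{vu},B_{vu})$ there. Hence $d\psi$ is surjective at $\theta^0$, and on an open neighborhood $\mathcal O$ of $\theta^0$.

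For large $c$, the set $\mathcal O$ contains a point with $(A_{vu},B_{vu})=(A^*/c,B^*)$. Multiply the $A$-factor of every edge leaving $u$ by $c$, in both graphs. This multiplies $D$ and each $F_kC_{ku}$ by $c$ and leaves $V$ and the rest of \eqref{eq:inv} unchanged, so it preserves equality of the laws. Transporting $\mathcal O$ and $\psi$ by this rescaling gives the prescribed edge.

Finally, the preimage of a null set under a submersion is null. For any null sets $Z_{\G_0},Z_{\G_1}$ there is thus $\theta\in\mathcal O\setminus Z_{\G_1}$ with $\psi(\theta)\notin Z_{\G_0}$. The design is not identifying. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Write $\Sigma=\Sigma_\G(\theta)$ and $\Sigma'=\Sigma_{\G'}(\theta')$, with blocks indexed by nodes. Say that $\theta$ and $\theta'$ \emph{agree on} a set $S$ of nodes if the following hold:
\begin{itemize}
\item in both graphs, $S$ contains the parents of all its nodes;
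\item the induced graphs $\G[S]$ and $\G'[S]$ are equal;
\item \eqref{eq:rot} holds for the edges and the non-isolated nodes of $\G[S]$.
\end{itemize}
They agree on the empty set. Suppose they agree on a proper subset $S$ of the nodes, and choose $j\notin S$ whose parents in $\G$ lie in $S$. We show that its parents in $\G'$ lie in $S$ too. Lemma~\ref{lem:step}(2) then gives agreement on $S\cup\{j\}$, and the theorem follows by induction. For real parameters, $Q_j$ is real because $\Phi_j$ has rank $K$.

Suppose instead that $j$ has a parent $k\notin S$ in $\G'$. Form $\theta''$ from $\theta'$ by doubling the $A$-factor of each edge leaving $k$ and halving that of each edge entering $k$. Then $\theta''$ is generic. We have $C''=XC'X^{-1}$, where $X$ is diagonal, equal to $1/2$ on block $k$ and to $1$ elsewhere. With $M=(I-C')^{-1}$, this gives $\Gamma''=XMX^{-2}M^\top X$. Hence $\Sigma''=\Sigma_{\G'}(\theta'')$ satisfies
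\[
\Sigma''_{ii'}-\Sigma_{ii'}=3\,F_i'M_{ik}M_{i'k}^\top F_{i'}'^{\top}\qquad(i,i'\ne k).
\]
For $i\in S$ there is no directed path from $k$ to $i$, so $M_{ik}=0$. Thus $\Sigma''_{SS}=\Sigma_{SS}$ and $\Sigma''_{jS}=\Sigma_{jS}$.

Consider the entry of $\Sigma''_{jj}-\Sigma_{jj}$ that pairs $Y_{j1}(t_1)$ with $Y_{j2}(t_1)$. It is a polynomial in $\theta'$. When all edges other than $k\to j$ are set to zero, it reduces to
\[
3\,[A'_{jk}A_{jk}'^\top]_{12}\;\phi_j'(t_1)^\top B'_{jk}B_{jk}'^\top\phi_j'(t_1).
\]
So it is a nonzero polynomial, and by (F1) the entry is nonzero.

By (F2) there is an automorphism $\sigma$ with $\sigma\theta'=\theta''$. Then $\sigma\theta$ is a generic parameter of $\G$, and $\Sigma_\G(\sigma\theta)=\sigma\Sigma=\Sigma''$. Now compare $\theta$ with $\sigma\theta$ on the single graph $\G$. Applying Lemma~\ref{lem:step}(2) along a causal order of $\G[S]$ shows that they agree on $S$. Lemma~\ref{lem:step}(1) then says that the entry above is zero, a contradiction. \qed

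\subsection{Proof of Theorem~\ref{thm:grid}}\label{app:grid}

\textbf{(1)} If $T>K$, take $\Phi$ of rank $K$. Then $\Phi\Delta\Phi^\top$ is singular, so \eqref{eq:cal} forces $\rho=0$ and then $\Delta=0$. Condition~\ref{cond:link} also holds, and Theorem~\ref{thm:upper} applies. Now let $T\le K$. If $\Phi w=0$ for some $w\ne0$, take $\Delta=ww^\top$ and $\rho=0$. Otherwise $\Phi$ is invertible, and we take $\Delta=\Phi^{-1}\Phi^{-\top}$ and $\rho_l=-1$. So Condition~\ref{cond:cal} fails, and Theorem~\ref{thm:lower} applies.

\textbf{(2)} Put $T_l=|\T_l|$. The system \eqref{eq:cal} has $\binom{K+1}2+L$ unknowns and $\sum_l\binom{T_l+1}2$ equations. By Theorem~\ref{thm:lower}, an identifying design therefore satisfies
\begin{equation}\label{eq:count}
\sum_l(T_l-1)(T_l+2)\ge K(K+1).
\end{equation}

\textbf{(3)} The design \eqref{eq:design} satisfies Condition~\ref{cond:link}, so it remains to verify Condition~\ref{cond:cal}. Put $\tau=T-1$. Since $L\ge4$, we have $n^2=L^2\tau^2\ge2L\tau(\tau+1)>K^2$, and so $n-1\ge K$. Take a real $\Phi$ whose rows $\phi(t)$ are in general position. This is possible because real matrices are Zariski dense. The rows with $t\ne t_1$ then span $\R^K$.

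Let $(\Delta,\rho)$ solve \eqref{eq:cal}. Every $t\ne t_1$ lies in some grid together with $t_1$, so $\phi(t)^\top\Delta\phi(t_1)=0$. Hence $\Delta\phi(t_1)=0$. The diagonal entries at $t_1$ now give $\rho_l=0$ for all $l$. So the quadratic form $\Delta$ vanishes on each of the $L$ general subspaces $\operatorname{span}\{\phi(t):t\in\mathcal S_l\}$.

If $2\tau\le K$, Lemma~\ref{lem:ccg} with $d_1=\dots=d_L=\tau$ gives $\Delta=0$. If $2\tau>K$, put $q=\lfloor K/2\rfloor$. Use $K-q$ points of $\mathcal S_1$ and $q$ points of each of $\mathcal S_2,\mathcal S_3,\mathcal S_4$. The sum $\sum_i\binom{d_i+1}2$ equals $2q(q+1)$ when $K=2q$, and $(q+1)(2q+1)$ when $K=2q+1$. In both cases it is at least $\binom{K+1}2$, so Lemma~\ref{lem:ccg} again gives $\Delta=0$.

\textbf{(4)} Put $x=\sum_l(T_l-1)$. The left side of \eqref{eq:count} is at most $x(x+3)$, which is less than $K(K+1)$ if $x\le K-1$. So an identifying design has total at least $K+L$. Conversely, give the first curve $K+1$ points, the second curve two of these, and every other curve one of these. Condition~\ref{cond:link} holds. As in (1), the first curve forces $\Delta=0$, and then $\rho=0$. The total is $K+L+1$.

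\textbf{The value of $T^*$.} Part (2) gives $T^*\ge T_0$. Since $(T_0+1)T_0\ge(T_0-1)(T_0+2)$, part (3) applies with $T=T_0+1$. Next, \eqref{eq:nec} implies $L(T^*+1/2)^2>K^2$. Finally, $\tau=\lceil K/\sqrt L\rceil$ satisfies $L\tau^2\ge K^2$ and $L\tau\ge K$. So part (3) applies with $T=\tau+1<K/\sqrt L+2$. \qed

\subsection{Proof of Theorem~\ref{thm:known}}\label{app:known}

Let $n<K$, and fix any bases. In Appendix~\ref{app:lower}, take $\Delta_k=w_kw_k^\top$ with $w_k\neq0$ and $\Phi_kw_k=0$, and take $\rho=0$. Then $\Phi_kW_k=\Phi_k$, so the construction leaves the bases fixed. The choice of $z_1,\dots,z_m$ only required each $\Delta_k$ to be nonzero. Hence the design is not identifying with known bases.

Now let $n\ge K$ and assume Condition~\ref{cond:link}. If $(\Phi_1,\dots,\Phi_P)$ is generic, so is $\theta$ for almost all values of the other parameters. The proof of Theorem~\ref{thm:upper} uses Condition~\ref{cond:cal} only through Lemma~\ref{lem:cal}. When $\Phi'_j=\Phi_j$ and $n\ge K$, the conclusions of that lemma hold with $Q=I$. The automorphism $\sigma$ in Appendix~\ref{app:upper} fixes every $\Phi_j'=\Phi_j$, so $\theta$ and $\sigma\theta$ have equal bases as well. The same proof therefore gives $\G=\G'$.

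Every design with at most $T$ points per curve has $n\le LT$, and the design \eqref{eq:design} has $n=L(T-1)$. This gives the last claim. \qed

\subsection{Proof of Corollary~\ref{cor:cons}}\label{app:cons}

For any DAG $\G$, let $\mathcal V_\G$ be the Zariski closure of the complex image of $\Sigma_\G$. It is irreducible and defined over $\Q$. Its dimension is the transcendence degree of $\Sigma_\G(\theta)$ at a generic $\theta$.

Let $\iota(\theta)$ list all $\Phi_j\Phi_j^\top$, all $r_{jl}$, and all $A_{jk}\otimes\Phi_jB_{jk}\Phi_k^\top$. Symmetric $n\times n$ matrices of rank $K$ form a family of dimension $nK-\binom K2$. Given these, each edge term ranges over a family of dimension $L^2+K^2-1$. So $\iota(\theta)$ has transcendence degree
\[
e(\G)=P\Big(nK-\tbinom K2+L\Big)+|\E|\,(L^2+K^2-1).
\]
The $\Phi_j$ have rank $K$, so two generic parameters have the same list if and only if \eqref{eq:rot} holds at all nodes and edges. Thus every automorphism that fixes $\iota(\theta)$ fixes $\Sigma_\G(\theta)$. It follows that $\Sigma_\G(\theta)$ is algebraic over $\Q(\iota(\theta))$. Indeed, by (F2), a transcendental entry $w$ could be moved to $w+1$ with $\iota(\theta)$ fixed. Hence $\dim\mathcal V_\G\le e(\G)$. If $\G$ has no isolated node, Theorem~\ref{thm:upper} lets us exchange the roles of $\iota$ and $\Sigma_\G$, and so $\dim\mathcal V_\G=e(\G)$.

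Now let $\G$ and $\theta$ be as in the statement, and let $\Sigma=\Sigma_\G(\theta)$ lie in the closure of $\Sigma_{\G'}(\Theta_{\G'})$. Then $\Sigma\in\mathcal V_{\G'}$, and (F1) gives $\mathcal V_\G\subseteq\mathcal V_{\G'}$. If $|\E'|\le|\E|$, then $\dim\mathcal V_{\G'}\le e(\G')\le\dim\mathcal V_\G$, so the two varieties are equal. For generic $\theta'$, the matrices $\Sigma_{\G'}(\theta')$ and $\Sigma$ then satisfy the same relations over $\Q$. By (F2), $\Sigma=\Sigma_{\G'}(\sigma\theta')$ for some automorphism $\sigma$. Theorem~\ref{thm:upper} gives $\G'=\G$, which proves the first claim.

By the law of the iterated logarithm, $\|\hat\Sigma_N-\Sigma\|_F=o(N^{-1/4})$ almost surely. The score of $\G$ in \eqref{eq:est} is therefore $(|\E|+o(1))N^{-1/4}$. Each of the finitely many other graphs either has at least $|\E|+1$ edges or has a score that tends to a positive limit. \qed

\section{Auxiliary lemmas}\label{app:lemmas}

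We use connectivity in the following form. If $g(l)=h(t)$ whenever $t\in\T_l$, then $g$ and $h$ are equal to one and the same constant.

\begin{lemma}\label{lem:cal}
Assume Condition~\ref{cond:cal}, and let $\Phi_j$ be generic. Then $\Phi_j$ has rank $K$. If $\Phi_j'=\Phi_jQ$ and $F_j'F_j'^\top+\Lambda_j'=F_jF_j^\top+\Lambda_j$, then $QQ^\top=I$ and $r'_{jl}=r_{jl}$ for all $l$.
\end{lemma}
\begin{proof}
By (F1), the system \eqref{eq:cal} at $\Phi_j$ has only the zero solution over $\C$. Apply this to $\Delta=ww^\top$, $\rho=0$ with $\Phi_jw=0$, and then to $\Delta=QQ^\top-I$, $\rho_l=r'_{jl}-r_{jl}$.
\end{proof}

The next lemma handles the confounding. Consider a DAG on a set $S$, with parameter $\eta$. Put $R_k=\operatorname{Cov}(x_k,y_S)$, the $k$th block row of $\Gamma F^\top$. For $U\subseteq S$, $a\in(\C^L)^U$ and $b\in(\C^K)^U$, define the bilinear map
\[
f_U(a,b)=\sum_{k\in U}R_k^\top(a_k\otimes b_k).
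\]
Call $(a,b)$ \emph{regular} if all entries of $a$ and all vectors $b_k$ are nonzero, and the only solutions of
\begin{equation}\label{eq:reg}
f_U(\dot a,b)+f_U(a,\dot b)=0
\end{equation}
are $\dot a_k=c_ka_k$, $\dot b_k=-c_kb_k$ with scalars $c_k$. At a regular pair, the linear maps $f_U(\cdot,b)$ and $f_U(a,\cdot)$ are injective.

\begin{lemma}\label{lem:bil}
Assume $n\ge K$ and Condition~\ref{cond:link}.
\begin{enumerate}
\item[(1)] If $(\eta,a,b)$ is generic, then $(a,b)$ is regular.
\item[(2)] Let $\eta$ be generic and $U,U'\subseteq S$. Suppose invertible linear maps $H:(\C^L)^U\to(\C^L)^{U'}$ and $J:(\C^K)^{U'}\to(\C^K)^U$ satisfy
\begin{equation}\label{eq:lin}
f_U(a,Jb)=f_{U'}(Ha,b)\qquad\text{for all }a,b.
\end{equation}
Then $U=U'$, and $(Ha)_k=c_ka_k$ for nonzero constants $c_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Equation \eqref{eq:reg} is linear in $(\dot a,\dot b)$, and \eqref{eq:lin} is linear in $(H,J)$. We solve both systems with all edge matrices in $\eta$ set to zero. The solutions found there solve the systems for all edge matrices. By (F1), they are then all the solutions at the generic point.

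With zero edges, the coordinate $(k,l,t)$ of $f_U(a,b)$, for $t\in\T_l$, is $a_{kl}\,\phi_k(t)^\top b_k$ if $k\in U$, and zero otherwise.

(1) Equation \eqref{eq:reg} becomes
\[
\frac{\dot a_{kl}}{a_{kl}}=-\frac{\phi_k(t)^\top\dot b_k}{\phi_k(t)^\top b_k}\qquad(t\in\T_l).
\]
By connectivity, both sides equal a constant $c_k$. Since $\Phi_k$ has rank $K$, we get $\dot b_k=-c_kb_k$.

(2) First allow $H$ and $J$ to be singular. For $k\in U\cap U'$, equation \eqref{eq:lin} gives, wherever the denominators are nonzero,
\[
\frac{(Ha)_{kl}}{a_{kl}}=\frac{\phi_k(t)^\top(Jb)_k}{\phi_k(t)^\top b_k}\qquad(t\in\T_l).
\]
The left side does not involve $b$, and the right side does not involve $a$. By connectivity, both equal a constant $c_k$. So $(Ha)_k=c_ka_k$ and $(Jb)_k=c_kb_k$. For $k\in U\setminus U'$ the equation gives $(Jb)_k=0$, and for $k\in U'\setminus U$ it gives $(Ha)_k=0$.

For such a pair $(H,J)$ and any $\eta$, both sides of \eqref{eq:lin} equal $\sum_{k\in U\cap U'}c_kR_k^\top(a_k\otimes b_k)$. So these pairs are all the solutions at generic $\eta$. Both maps are invertible only if $U=U'$ and every $c_k\ne0$.
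\end{proof}

\begin{lemma}[Adding one node]\label{lem:step}
Assume Conditions~\ref{cond:cal} and~\ref{cond:link}. Let generic parameters $\theta,\theta'$ of $\G,\G'$ agree on $S$, in the sense of Appendix~\ref{app:upper}. Let $j\notin S$ have all its parents in $S$ in both graphs. Suppose $\Sigma_{SS}=\Sigma'_{SS}$ and $\Sigma_{jS}=\Sigma'_{jS}$.
\begin{enumerate}
\item[(1)] The entries of $\Sigma_{jj}-\Sigma'_{jj}$ that pair two different curves are zero.
\item[(2)] If also $\Sigma_{jj}=\Sigma'_{jj}$, then $\theta$ and $\theta'$ agree on $S\cup\{j\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
In Steps 1 and 2 we show that $\A_j=\A'_j$, and that each $k\in\A_j$ has a matrix $Q_k$ with $Q_kQ_k^\top=I$, $\Phi'_k=\Phi_kQ_k$, $r'_{kl}=r_{kl}$ and
\begin{equation}\label{eq:edge}
A'_{jk}\otimes\Phi_j'B'_{jk}=A_{jk}\otimes\Phi_jB_{jk}Q_k.
\end{equation}

\textbf{Step 1: nodes isolated in $\G[S]$.} For such a node $k$, the vector $x_k=\xi_k$ is uncorrelated with the rest of $S$. So $\Sigma_{jk}=F_jC_{jk}F_k^\top$. This is zero if $k\notin\A_j$. If $k\in\A_j$, its entries are
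\[
[A_{jk}]_{ll'}\,M(s,t)\quad(s\in\T_l,\ t\in\T_{l'}),\qquad M=\Phi_jB_{jk}\Phi_k^\top,
\]
and all are nonzero by genericity. So $k$ is a parent of $j$ in both graphs or in neither.

Suppose it is a parent. Then $[A'_{jk}]_{ll'}/[A_{jk}]_{ll'}=M(s,t)/M'(s,t)$. By connectivity, applied in $(l,s)$ and then in $(l',t)$, this ratio is constant. Hence $A'_{jk}\otimes M'=A_{jk}\otimes M$. The row space of $M$ is the column space of $\Phi_k$, and likewise for $M'$. So $\Phi_k'=\Phi_kQ_k$ for some $Q_k$. Since $\Sigma_{kk}=F_kF_k^\top+\Lambda_k$, Lemma~\ref{lem:cal} gives $Q_kQ_k^\top=I$ and $r'_{kl}=r_{kl}$. Canceling $\Phi_k^\top$ gives \eqref{eq:edge}.

\textbf{Step 2: the other nodes.} Let $S^\circ$ be the set of non-isolated nodes of $\G[S]$. Their matrices $Q_k$ are given by the agreement on $S$. Let $\eta$ be the restriction of $\theta$ to $\G[S^\circ]$, and define the maps $f$ from $\eta$. Put $U=\A_j\cap S^\circ$, $U'=\A_j'\cap S^\circ$ and
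\[
a_k^l=A_{jk}^\top e_l,\quad b_k^t=B_{jk}^\top\phi_j(t)\quad(k\in U),\qquad
\tilde a_k^l=A_{jk}'^\top e_l,\quad \tilde b_k^t=Q_kB_{jk}'^\top\phi_j'(t)\quad(k\in U').
\]
By \eqref{eq:rot}, $R'_k=(I\otimes Q_k^\top)R_k$. Computing $\operatorname{Cov}(y_{S^\circ},Y_{jl}(t))$ in the two models therefore gives
\begin{equation}\label{eq:cell}
f_U(a^l,b^t)=f_{U'}(\tilde a^l,\tilde b^t)\qquad(t\in\T_l).
\end{equation}
Each $(\eta,a^l,b^t)$ is generic by (F1), so $(a^l,b^t)$ is regular by Lemma~\ref{lem:bil}(1). The same argument for $\theta'$, followed by the change of variables $Q_k$, shows that $(\tilde a^l,\tilde b^t)$ is regular for $f_{U'}$. For each $k$ we may multiply all $\tilde a_k^l$ by a nonzero constant and divide all $\tilde b_k^t$ by it. This preserves \eqref{eq:cell} and regularity. We first use it to make the first entry of each $\tilde a_k^1$ equal to one.

We now use the four equations \eqref{eq:cell} with $l\in\{1,2\}$ and $t\in\{t_1,t_2\}$. The map $\theta\mapsto(\eta,a^1,a^2,b^{t_1},b^{t_2})$ is surjective, as one sees by taking $\phi_j(t_1)=e_1$ and $\phi_j(t_2)=e_2$. So this vector is generic. Let $\F$ be the algebraic closure in $\C$ of $\Q(\eta,a^1,b^{t_1})$. The coordinates of $(a^2,b^{t_2})$ are algebraically independent over $\F$.

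\emph{The equation at $(1,t_1)$.} The pair $(\tilde a^1,\tilde b^{t_1})$ solves the system
\[
f_{U'}(a,b)=f_U(a^1,b^{t_1}),\qquad a_{k1}=1\quad(k\in U'),
\]
whose coefficients lie in $\F$. By regularity, the Jacobian of the system is injective there, so the solution is isolated. By (F3), its coordinates lie in $\F$.

\emph{The equations at $(2,t_1)$ and $(1,t_2)$.} The injective maps $f_{U'}(\cdot,\tilde b^{t_1})$ and $f_{U'}(\tilde a^1,\cdot)$ are now defined over $\F$, so they have left inverses over $\F$. Applying these gives $\tilde a^2=Ha^2$ and $\tilde b^{t_2}=H_1b^{t_2}$, for linear maps $H,H_1$ with entries in $\F$.

\emph{The equation at $(2,t_2)$.} It reads $f_U(a^2,b^{t_2})=f_{U'}(Ha^2,H_1b^{t_2})$. This is a polynomial relation over $\F$ among algebraically independent numbers, so it holds identically:
\[
f_U(a,b)=f_{U'}(Ha,H_1b)\qquad\text{for all }a,b.
\]

Since $f_U(\cdot,b^{t_1})$ and $f_U(a^1,\cdot)$ are injective, so are $H$ and $H_1$. Thus $|U|\le|U'|$. Exchanging $\theta$ and $\theta'$ gives equality, so $H$ and $H_1$ are invertible. Lemma~\ref{lem:bil}(2), with $J=H_1^{-1}$, yields $U=U'$ and $\tilde a_k^2=c_ka_k^2$. Rescale again so that $\tilde a^2=a^2$.

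For $t\in\T_l$, equation \eqref{eq:cell} and regularity show that $\tilde a^l=a^l$ if and only if $\tilde b^t=b^t$. By connectivity, these equalities hold for all $l$ and $t$. This proves \eqref{eq:edge}.

\textbf{Step 3: the node $j$.} By \eqref{eq:edge}, $F_j'C'_{jk}=F_jC_{jk}(I\otimes Q_k)$. Also $\Gamma'_{ki}=(I\otimes Q_k^\top)\Gamma_{ki}(I\otimes Q_i)$ for $k,i\in\A_j$. This follows from the agreement on $S$ for nodes in $S^\circ$. If $k$ is isolated, it holds because $\Gamma_{kk}=I$ and $\Gamma_{ki}=0$ for $i\neq k$. Hence the sum in
\[
\Sigma_{jj}=\sum_{k,i\in\A_j}F_jC_{jk}\Gamma_{ki}C_{ji}^\top F_j^\top+F_jF_j^\top+\Lambda_j
\]
is the same in both models. The remaining terms do not pair different curves, which proves (1).

For (2), there is nothing more to prove if $\A_j$ is empty. Otherwise, \eqref{eq:edge} and the invertibility of $B'_{jk}$ give $\Phi_j'=\Phi_jQ_j$ for some $Q_j$. Since $\Sigma_{jj}=\Sigma'_{jj}$, Lemma~\ref{lem:cal} gives $Q_jQ_j^\top=I$ and $r'_{jl}=r_{jl}$. Canceling $\Phi_j$ in \eqref{eq:edge} gives $C'_{jk}=A_{jk}\otimes Q_j^\top B_{jk}Q_k$ for all $k\in\A_j$.
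\end{proof}

The last lemma is quoted from the literature, with vector space dimensions in place of projective ones.

\begin{lemma}[{\citealp[Proposition~3.1]{ccg}}]\label{lem:ccg}
Let $s\ge2$ and $d_1\ge\dots\ge d_s\ge1$, with $d_1+d_2\le K$ and $\sum_i\binom{d_i+1}2\ge\binom{K+1}2$. For all $s$-tuples of subspaces of $\C^K$ with these dimensions, outside a proper Zariski closed set, no nonzero quadratic form vanishes on all $s$ subspaces.
\end{lemma}

\end{document}
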